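\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Sum-of-exponential stationary densities of a reflecting Brownian motion with M-matrix reflection and generic drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a reflecting Brownian motion on an orthant of any dimension. Its covariance matrix is nonsingular, and its reflection matrix is a nonsingular M-matrix, as in the heavy traffic limit of an open single class queueing network. We find all pairs of such matrices for which the stationary density is a finite sum of real exponentials for almost every stable drift. For any other pair, this happens at most on a null set of drifts. The models in the list are built from an upstream product form part, planar parts, end nodes of one special type, and a chamber of a finite reflection group whose reflection directions lie on mirrors of the group. The proof shows that the finitely many drifts which describe the time reversed process generate a tiling of the space by cones.
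\end{abstract}

\section{Introduction}

Reflecting processes on an orthant are the basic models of queueing networks, and their stationary distributions are rarely available in closed form. Kobayashi, Miyazawa and Shimizu \cite{KMS} approached this difficulty from the other end, asking which models do have a closed form. Their tool was time reversal. They characterized the two dimensional reflecting random walks that are structure-reversible, that is, whose time reversal is again a reflecting random walk. The stationary distribution is then a single geometric term in the interior of the quadrant.

Their question has two further directions: closed forms with more than one term, and networks with more than two nodes. We take up both for the heavy traffic counterpart of the reflecting random walk, the semimartingale reflecting Brownian motion (SRBM). For an SRBM, the density is a single exponential exactly under the skew symmetry condition of Harrison and Williams \cite{HW1,HW2}. The reversed process then has a constant drift and is again an SRBM \cite{W}. If the density is a finite sum of exponentials, the drift of the reversed process is a state dependent combination of finitely many constant vectors. We ask when this weaker form of structure-reversibility holds.

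In two dimensions the answer is due to Dieker and Moriarty \cite{DM}: a certain ratio $\alpha$ of angles must be a nonpositive integer. Wider classes of planar closed forms are classified in \cite{BEFHR} (see also the survey \cite{F}), and sums of geometric terms for planar walks are studied in \cite{AWZ,CBG}. In higher dimensions, some examples are known. They include Weyl chambers with the identity reflection matrix \cite{DM}, which rest on a formula of \cite{BBO}, and the particle system of FitzGerald and Warren \cite{FW}, which extends the tandem queue of Harrison \cite{H}. Product form nodes can be added upstream by the decomposition of Dai, Miyazawa and Wu \cite{DMW}. To our knowledge, no characterization has been given in any dimension greater than two.

We give one in every dimension, for nonsingular covariance and M-matrix reflection (Theorem~\ref{thm:main}). It concerns generic drifts: either the density is a sum of exponentials for almost every stable drift, or it is so for almost none. The two cases are separated by explicit conditions on the covariance and reflection matrices. No symmetry is assumed, but finite reflection groups are forced to appear. The list contains the examples above and many others, and we construct their stationary distributions.

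Two ingredients are familiar. Pairing exponential terms across a face is the idea of the compensation approach \cite{AWZ} and of \cite{DM,CBG}. Alternating sums over a reflection group with product coefficients come from the Bethe ansatz (see, e.g., \cite{HO}). The main new step is a degree argument, which turns a finite set of reversed drifts into a tiling of the space.

The rest of the paper has five sections. Section~\ref{sec:model} introduces the SRBM and its reversed drifts. Section~\ref{sec:char} states the characterization and begins the proof of necessity, which is completed geometrically in Section~\ref{sec:geo}. Section~\ref{sec:closed} constructs the stationary distributions, and Section~\ref{sec:appl} applies the result to tandem queues. Two analytic lemmas are proved in the appendices.

\section{Reflecting Brownian motion and its reversed drifts}
\label{sec:model}

Let $\N=\{1,\dots,d\}$, whose elements are called nodes. The SRBM on $\R_+^d$ is
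\[
Z(t)=Z(0)+X(t)-Rb\,t+RY(t).
\]
Here $X$ is a driftless Brownian motion with covariance matrix $\Sigma$, and $R=(r_{ij})$. Each $Y_i$ is continuous and nondecreasing, starts at $0$, and increases only when $Z_i=0$. We assume the following.
\begin{itemize}
\item[(i)] $\Sigma$ is nonsingular.
\item[(ii)] $R$ is a nonsingular M-matrix, that is, $r_{ij}\le0$ for $i\ne j$ and $R^{-1}\ge0$.
\end{itemize}
Rescaling the coordinates of $Z$ and $Y$, we take $\Sigma_{ii}=r_{ii}=1$. Every principal submatrix of $R$ satisfies (ii) and has a positive determinant.

We use the following standard facts \cite{HR,HW1,CY}. The path of $Z$ is a Lipschitz function of the path of $Z(0)+X(t)-Rb\,t$ in the uniform norm, and $Z$ spends no time on the boundary. A stationary distribution $\pi_b$ exists if and only if $b\in(0,\infty)^d$, written $b>0$, and it is unique. Its moment generating function $\varphi$ satisfies, for $\theta\le0$,
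\begin{equation}\label{eq:bar}
\gamma(\theta)\varphi(\theta)=\sum_{i\in\N}\gamma_i(\theta)\varphi_i(\theta),
\end{equation}
where $\gamma(\theta)=\ip{Rb}{\theta}-\frac12\ip{\theta}{\Sigma\theta}$ and $\gamma_i(\theta)=\sum_kr_{ki}\theta_k$. Here $\varphi_i$ is the moment generating function of a finite measure on the open face $\{x_i=0,\ x_k>0\text{ for }k\ne i\}$. Put
\[
\Delta_{ij}=r_{ij}+r_{ji}-2\Sigma_{ij}.
\]
Skew symmetry means that all $\Delta_{ij}$ vanish. In general,
\begin{equation}\label{eq:gamma}
\gamma(\theta)=\sum_i\gamma_i(\theta)\Bigl(b_i-\frac{\theta_i}2\Bigr)+\frac12\sum_{i<j}\Delta_{ij}\theta_i\theta_j .
\end{equation}

\begin{definition}
A \emph{sum of exponentials} is a finite linear combination of functions $\exp(-\sum_k\lambda_kx_k)$ with $\lambda\in\R^d$. An \emph{exponential solution} is a solution of \eqref{eq:bar} in which $\varphi$ is a nonzero finite linear combination of functions $\prod_k(\lambda_k-\theta_k)^{-1}$, and each $\varphi_i$ is a finite linear combination of functions $\prod_{k\ne i}(\lambda_k-\theta_k)^{-1}$, with all $\lambda_k>0$.
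\end{definition}

It is convenient to use coordinates in which $X$ is standard. Choose unit vectors $n_i\in\R^d$ with $\ip{n_i}{n_j}=\Sigma_{ij}$, let $(e_i)$ be the dual basis, and identify a state $x$ with $\sum_ix_ie_i$. Put
\[
v_i=\sum_kr_{ki}e_k,\qquad \mu=\sum_ib_iv_i,\qquad s_iu=u-2\ip{u}{n_i}n_i,\qquad \ell_i(u)=\ip{v_i}{\mu-u}.
\]
Thus face $i$ has inward normal $n_i$ and reflection direction $v_i$, the drift is $-\mu$, and $\ip{v_i}{n_k}=r_{ki}$. To an exponent $\lambda$ we attach the vector $u=\mu-\sum_k\lambda_kn_k$, so that $\lambda_k=\ip{\mu-u}{e_k}$. A sum of exponentials is then
\begin{equation}\label{eq:p}
p(x)=\sum_{u\in A}c(u)e^{\ip{u-\mu}{x}},
\end{equation}
where $A$ is finite, $c\ne0$ on $A$, and $c=0$ off $A$.

If $p$ is the stationary density, the usual formula for the interior drift of the time reversed process gives
\[
\mu+\nabla\log p(x)=\sum_{u\in A}c(u)e^{\ip ux}u\Big/\sum_{u\in A}c(u)e^{\ip ux}.
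\]
For this reason we call the elements of $A$ \emph{reversed drifts}. The proofs do not depend on this interpretation. Let $P_{ij}$ be the plane spanned by $n_i$ and $n_j$.

\begin{lemma}\label{lem:alg}
Let $p\ne0$ be given by \eqref{eq:p} with all $\lambda_k>0$. Its moment generating function is the $\varphi$ of an exponential solution if and only if, for all $u\in A$, all $i$ and all $j\ne i$,
\begin{align}
&|u|=|\mu|,\label{eq:E0}\\
&c(u)\ell_i(s_iu)+c(s_iu)\ell_i(u)=0,\label{eq:E1}\\
&\Delta_{ij}\sum_{u'\in u+P_{ij}}c(u')=0.\label{eq:E2}
\end{align}
\end{lemma}

\begin{proof}
Write $y=\lambda-\theta$, so that $\varphi=\sum_uc(u)/\prod_ky_k$. Dividing \eqref{eq:bar} by $\theta_i$ and letting $\theta_i\to-\infty$, we see that necessarily
\begin{equation}\label{eq:phii}
\varphi_i=\frac12\sum_uc(u)\Big/\prod_{k\ne i}y_k .
\end{equation}
Expansion in $y$ gives
\[
2\gamma(\theta)-\sum_i\gamma_i(\theta)y_i=|\mu|^2-|u|^2-\sum_i\ell_i(s_iu)y_i+\sum_{i<j}\Delta_{ij}y_iy_j .
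\]
Multiply by $c(u)/\prod_ky_k$ and sum over $u$. Distinct products of simple fractions in separate variables are linearly independent. So the sum vanishes if and only if \eqref{eq:E0} and \eqref{eq:E2} hold and $c(u')\ell_i(s_iu')$ sums to zero on each line $u+\R n_i$. Such a line meets the sphere \eqref{eq:E0} only at $u$ and $s_iu$, so the last condition is \eqref{eq:E1}.
\end{proof}

\begin{lemma}\label{lem:uniq}
Let $b>0$. The stationary density is a sum of exponentials if and only if there is an exponential solution. In this case, the function $p$ of any exponential solution is a constant multiple of the stationary density.
\end{lemma}

\begin{lemma}\label{lem:analytic}
If $f$ is a measurable function of polynomial growth, then $\pi_b(f)$ is real analytic in $b>0$.
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:uniq} and \ref{app:analytic}.

\section{Characterization of sums of exponentials}
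\label{sec:char}

For $i\ne j$, define angles $\beta_{ij},\delta_{ij}\in(0,\pi)$ and the ratio $\alpha_{ij}$ by
\[
\Sigma_{ij}=-\cos\beta_{ij},\qquad r_{ji}=\frac{\sin(\beta_{ij}-\delta_{ij})}{\sin\delta_{ij}},\qquad
\alpha_{ij}=\frac{\delta_{ij}+\delta_{ji}-\pi}{\beta_{ij}} .
\]
The state space projects onto a wedge in $P_{ij}$. In suitable polar coordinates, the projections of
\begin{equation}\label{eq:polar}
e_j,\ e_i,\ v_i,\ v_j\quad\text{have arguments}\quad 0,\ \beta_{ij},\ \delta_{ij},\ \beta_{ij}-\delta_{ji},
\end{equation}
and $s_i$, $s_j$ are the reflections in the lines of arguments $0$, $\beta_{ij}$, respectively. By (ii),
\[
\delta_{ij}\ge\beta_{ij},\qquad \delta_{ij}+\delta_{ji}-\beta_{ij}<\pi,
\]
and $\delta_{ij}=\beta_{ij}$ if and only if $r_{ji}=0$. Moreover, $\Delta_{ij}=\sin\beta_{ij}(\cot\delta_{ij}+\cot\delta_{ji})$ has the sign of $-\alpha_{ij}$. Since $2\Sigma_{ij}=r_{ij}+r_{ji}-\Delta_{ij}$, we have the following when $\alpha_{ij}\le0$:
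\begin{equation}\label{eq:sign}
\Sigma_{ij}\le0,\qquad\text{and}\qquad \Sigma_{ij}=0\iff r_{ij}=r_{ji}=\Delta_{ij}=0 .
\end{equation}

\begin{definition}
Let $i,j$ be distinct elements of $L\subset\N$. The pair $\{i,j\}$ is
\begin{itemize}
\item \emph{regular} if $\pi$, $\delta_{ij}$ and $\delta_{ji}$ are integer multiples of $\beta_{ij}$;
\item \emph{isolated in $L$} if $\Sigma_{ik}=\Sigma_{jk}=0$ for all $k\in L\setminus\{i,j\}$;
\item a \emph{leaf of $L$} if, after interchanging $i$ and $j$ if necessary, $\alpha_{ij}=-1$, $r_{ij}=0$, and $\Sigma_{jk}=r_{ik}=\Delta_{ik}=0$ for all $k\in L\setminus\{i,j\}$.
\end{itemize}
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
Under the conditions {\rm(i)} and {\rm(ii)}, the following are equivalent.
\begin{itemize}
\item[\rm(a)] The set of $b>0$ for which the stationary density is a sum of exponentials is not Lebesgue null.
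\item[\rm(b)] The stationary density is a sum of exponentials for almost every $b>0$.
\item[\rm(c)] $\N$ is a disjoint union of two possibly empty sets $B$ and $L$ such that
\begin{itemize}
\item[\rm(c1)] $\Delta_{ik}=0$ for $i\in B$, $k\in\N$, and $r_{ik}=0$ for $i\in B$, $k\in L$;
\item[\rm(c2)] $\alpha_{ij}\in\{0,-1,-2,\dots\}$ for every pair in $L$;
\item[\rm(c3)] every pair in $L$ is regular, isolated in $L$, or a leaf of $L$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{remark}
The case $L=\emptyset$ is skew symmetry. For $d=2$, (c) reduces to the condition of \cite{DM}. For $d\ge3$, the theorem requires more than that condition on every pair.
\end{remark}

\begin{remark}
If all pairs are regular and satisfy (c2), then the $n_i$ are the simple roots of a finite reflection group. The matrix $R$ is specified by placing positive integers $h=\delta_{ij}/\beta_{ij}$ and $h'=\delta_{ji}/\beta_{ij}$ with $h+h'\le m$ on each edge of label $m$ of the Coxeter diagram. Every such choice satisfies (ii), by the block triangular form described in the proof of Theorem~\ref{thm:cox}. For example, $E_8$ gives $3^7$ reflection matrices, one of which is the identity matrix of \cite{DM}.
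\end{remark}

\begin{remark}
When (c) fails, the theorem leaves open what happens on a null set of drifts. It does not cover reflection matrices that violate (ii).
\end{remark}

Obviously (b) implies (a). We first prove that (a) implies (c). The starting point is that one reversed drift is a linear function of $\mu$.

\begin{lemma}\label{lem:first}
There is a finite set $G_0$ of orthogonal maps, depending only on the vectors $n_i$ and $v_i$, with the following property. If $b\in\R^d$ and \eqref{eq:bar} has an exponential solution with $p\ge0$, then $g\mu\in A$ for some $g\in G_0$.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. By (ii), there is $z>0$ with $\gamma_j(z)=1$ for all $j$. Let $m_j$ be the smallest value of $\lambda_j$ in $p$. Choose $k$ minimizing $m_k/z_k$, and put $J=\N\setminus\{k\}$. Let $\eta\ge0$ be the multiple of the $k$th row of $R^{-1}$ with $\eta_k=m_k$. Then $\gamma_j(\eta)=0$ for $j\in J$.

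Put $\rho=\max_j\eta_j/z_j$. If this maximum were attained at $j\in J$, then $\eta-\rho z\le0$ would have $j$th entry zero, giving $-\rho=\gamma_j(\eta-\rho z)\ge0$. Hence $\eta_j/z_j<m_k/z_k\le m_j/z_j$, and so $\eta_j<m_j$ for $j\in J$.

Multiply \eqref{eq:bar} by $m_k-\theta_k$ and let $\theta_k\to m_k$. Since $\varphi_k$ does not depend on $\theta_k$, we obtain
\begin{equation}\label{eq:res}
\gamma(\theta)\psi(\theta_J)=\sum_{j\in J}\gamma_j(\theta)\psi_j(\theta_J)\qquad\text{when }\theta_k=m_k .
\end{equation}
Here $\psi$ is the moment generating function of $\lim_{x_k\to\infty}e^{m_kx_k}p(x)$, which is nonnegative and not zero. Thus $0<\psi(\eta_J)<\infty$, and \eqref{eq:res} at $\theta=\eta$ yields $\gamma(\eta)=0$.

The vector $\mu'=\mu-\sum_i\eta_in_i$ therefore differs from $\mu$, but has the same norm and the same inner products with $v_j$, $j\in J$. So $\mu'=t_k\mu$, where $t_k$ is the reflection in the span of these $v_j$.

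By \eqref{eq:res}, $\psi(\eta_J+\cdot)$ gives an exponential solution with a nonnegative density for the submatrices $\Sigma_J,R_J$. This smaller model is realized on the span of $n_j$, $j\in J$, with the projections of $v_j$ and $\mu'$ in place of $v_j$ and $\mu$. By induction, $g't_k\mu\in A$, where $g'$ belongs to the finite set of the smaller model and is extended by the identity.
\end{proof}

\begin{lemma}\label{lem:G}
Under {\rm(a)}, there is a finite nonempty set $G$ of orthogonal maps such that the following hold for $g\in G$ and $k\in\N$.
\begin{itemize}
\item[\rm(g1)] Either $s_kg\in G$ or $s_kgv_k=v_k$.
\item[\rm(g2)] $\ip{v_k-gv_k}{e_j}\ge0$ for all $j$, with strict inequality for $j=k$.
\item[\rm(g3)] Let $W_{ij}$ be the group generated by $s_i$ and $s_j$. If $W_{ij}g\subset G$, then, as rational functions of $u\in\R^d$,
\[
\prod_{w\in W_{ij}}\ip{gv_i-wv_i}{u}^{\det w}=\prod_{w\in W_{ij}}\ip{gv_j-wv_j}{u}^{\det w}.
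\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathbb F$ be the countable field generated by the entries of the $n_i$, the $v_i$ and the elements of $G_0$. Almost every $b$ has entries algebraically independent over $\mathbb F$. For such $b$, a polynomial identity over $\mathbb F$ that holds at $\mu$ holds everywhere.

If the density at such a $b$ is a sum of exponentials, let $G$ be the set of orthogonal matrices $g$ over $\mathbb F$ with $g\mu\in A$. It is finite, and it is nonempty by Lemma~\ref{lem:first}. There are only countably many possible sets $G$, so one of them occurs for all $b$ in a non-null set $E$. We fix this $G$.

For $g$ over $\mathbb F$ and $b\in E$, the number $\ell_k(g\mu)=\ip{v_k-g^{-1}v_k}{\mu}$ vanishes if and only if $gv_k=v_k$. Hence \eqref{eq:E1} gives (g1). It also gives $gv_k\ne v_k$ for $g\in G$, since otherwise $s_kg$ would fix $v_k$ as well, whereas $s_kv_k=v_k-2n_k$.

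For (g3), let $W_{ij}$ have order $2m$ and put $u=g\mu$. Multiplying the relations \eqref{eq:E1} at $wu$ over the rotations $w$ gives
\[
\prod_{w\in W_{ij}}\ell_i(wu)^{\det w}=(-1)^m\prod_{w\in W_{ij}}c(wu)^{\det w}.\]
The same holds with $j$ in place of $i$. Since $\ell_i(wu)=\ip{gv_i-w^{-1}v_i}{u}$, (g3) follows.

It remains to prove (g2). Fix $g$ and $j$, and consider the linear function $\lambda(b)=\ip{\mu-g\mu}{e_j}$. For $b\in E$, there is a rational vector $y\ge0$ with $y_j=0$ such that
\[
M_b(\zeta)=\E_{\pi_b}\exp\Bigl(\zeta Z_j-\sum_ky_kZ_k\Bigr)
\]
has a pole at $\zeta=\lambda(b)$, because the residue is a nonzero rational function of $y$. Passing to a non-null subset of $E$, we may assume that $y$ and the number $N$ of poles do not depend on $b\in E$.

For all $b>0$, put $a_n(b)=\E_{\pi_b}[Z_j^n\exp(-\sum_ky_kZ_k)]/n!$. For $b\in E$, the infinite Hankel matrix of $(a_n)$ has rank $N$, and that of $(\lambda a_{n+1}-a_n)$ has rank less than $N$. All minors are analytic in $b$ by Lemma~\ref{lem:analytic}. Hence both rank statements hold for almost every $b>0$.

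Fix such a $b$, and let $S$ be the shift on the $N$ dimensional space spanned by the shifts of $(a_n)$. Then $\lambda S-1$ is singular. So $\lambda\ne0$, and $(\lambda^{-n})$ is a linear combination of shifts of $(a_n)$. Therefore $M_b(\zeta)=\sum_na_n\zeta^n$ is a rational function with a pole at $\lambda(b)$. Since $M_b$ is analytic for $\operatorname{Re}\zeta<0$, we get $\lambda(b)>0$.

By linearity, $\ip{v_k-gv_k}{e_j}\ge0$ for all $j,k$. Thus $a=v_k-gv_k=\sum_ja_jn_j$ is nonzero and has $a_j\ge0$. Finally,
\[
0<|a|^2=2\ip{v_k}{a}=2\sum_jr_{jk}a_j\le2a_k. \qedhere
\]
\end{proof}

\section{Geometric conditions for a sum of exponentials}
\label{sec:geo}

Throughout this section we assume (a), and $G$ is the set of Lemma~\ref{lem:G}. For $I\subset\N$, let $C_I$ be the cone generated by $v_i$, $i\in I$, and $e_j$, $j\notin I$. The state space is $C_\emptyset$, and the stable values of $\mu$ form the interior of $C_\N$.

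For $k\notin I$, the cones $C_I$ and $C_{I\cup\{k\}}$ have a common facet. Since the principal minors of $R$ are positive, both cones are simplicial and they lie on the same side of this facet. Let $s_k^I$ be the reflection in the hyperplane of this facet. In particular, $s_k^\emptyset=s_k$.

A finite set $H$ of orthogonal maps that fix $v_i$, $i\in I$, is called \emph{$I$-admissible} if, for all $h\in H$ and $k\notin I$,
\begin{align}
&s_k^Ih\in H\quad\text{or}\quad s_k^Ihv_k=v_k,\label{eq:A1}\\
&\ip{v_k-hv_k}{e_j}\ge0\ \text{ for }j\notin I,\text{ with strict inequality for }j=k.\label{eq:A2}
\end{align}
By \eqref{eq:A2}, the two alternatives in \eqref{eq:A1} exclude each other. In the second case, $h$ is called \emph{$k$-terminal}. The set $G$ is $\emptyset$-admissible.

For distinct $i,j\notin I$, join each $h\in H$ to $s_i^Ih$ and to $s_j^Ih$ whenever these belong to $H$. The connected components are called \emph{$\{i,j\}$-components}. Each is of one of the following kinds:
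\begin{itemize}
\item a cycle;
\item an \emph{odd chain}, that is, a path with an odd number of elements, one end $i$-terminal and the other $j$-terminal;
\item an \emph{even chain of type $i$} (or $j$), that is, a path with an even number of elements and both ends $i$-terminal (or $j$-terminal).
\end{itemize}

\begin{lemma}\label{lem:contract}
Let $H$ be $I$-admissible and $i\notin I$. Then
\[
H^i=\{s_i^Ih:\ h\in H\text{ is $i$-terminal}\}
\]
is $(I\cup\{i\})$-admissible. For $j\notin I\cup\{i\}$ we have $(H^i)^j=(H^j)^i$, and the elements of this set correspond to the odd chains among the $\{i,j\}$-components of $H$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:A2} is inherited, because $s_i^I$ fixes $e_j$ for $j\notin I\cup\{i\}$. Fix such a $j$. The four reflections $s_i^I$, $s_j^I$, $\sigma=s_j^{I\cup\{i\}}$ and $\sigma'=s_i^{I\cup\{j\}}$ act on a common plane and fix its orthogonal complement. The projections of $v_i$ and $v_j$ on this plane are linearly independent. Among the reflections of the plane, $\sigma$ is the one that fixes $v_i$, and $\sigma'$ is the one that fixes $v_j$.

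Let $f=s_i^Ih\in H^i$. Follow the chain that starts at $h$, and go one step beyond its other end. We arrive at $f'=wf$, where $w$ is an alternating product of $s_i^I$ and $s_j^I$.

If the chain is even, then $f'\in H^i$, and $w$ is a reflection fixing $v_i$. So $\sigma f=f'\in H^i$.

If the chain is odd, then $f'\in H^j$, and $w$ is a rotation. The vector $w^{-1}v_j=fv_j$ has the same inner product with $v_i$ as $v_j$ has, and it differs from $v_j$ by \eqref{eq:A2}. Therefore it equals $\sigma v_j$, and $\sigma f$ fixes $v_j$. This proves \eqref{eq:A1}.

In the odd case, $w\sigma$ is a reflection fixing $v_j$, so $w\sigma=\sigma'$ and $\sigma'f'=\sigma f$. This proves the last assertion.
\end{proof}

Starting from $H_\emptyset=G$, we can therefore define $I$-admissible sets $H_I$ by $H_{I\cup\{i\}}=(H_I)^i$, independently of the order in which the nodes are added. The cones $h^{-1}C_I$, indexed by $I\subset\N$ and $h\in H_I$, are called \emph{tiles}.

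\begin{lemma}\label{lem:tile}
The tiles cover $\R^d$ and have pairwise disjoint interiors. Every $H_I$ is nonempty.
\end{lemma}

\begin{proof}
Let $h\in H_I$, $k\notin I$ and $h'=s_k^Ih$. If $h$ is not $k$-terminal, the facet of the tile $(I,h)$ opposite to $h^{-1}e_k$ is shared with the tile $(I,h')$. If $h$ is $k$-terminal, it is shared with $(I\cup\{k\},h')$, where it is opposite to $v_k$. In both cases the two tiles lie on opposite sides of the facet. By Lemma~\ref{lem:contract}, this matches all facets of all tiles in pairs.

Consequently, the number of tiles containing a point does not change when the point crosses a hyperplane away from a finite union of subspaces of codimension two. This number is therefore constant almost everywhere. It is positive because $G\ne\emptyset$.

We compute it at an arbitrary interior point $\mu$ of $C_\N$. Let $I\ne\N$, $h\in H_I$ and $a=\mu-h\mu$. Then $\ip a{v_i}=0$ for $i\in I$, and $\ip a{e_j}>0$ for $j\notin I$ by \eqref{eq:A2}. If $h\mu\in C_I$, we would have $\ip a{h\mu}\ge0$. But $\ip a{h\mu}=-|a|^2/2<0$. So only a tile with $I=\N$ can contain $\mu$, and $H_\N$ contains at most the identity.

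Thus the constant is one and $H_\N\ne\emptyset$. The latter implies $H_I\ne\emptyset$ for all $I$.
\end{proof}

From now on, components are those of $G$. Note that $g\in G$ is $i$-terminal if and only if $gv_i=s_iv_i$.

\begin{lemma}\label{lem:angles}
For every pair $\{i,j\}$ the following hold.
\begin{itemize}
\item[\rm(1)] Odd chains exist, and each has $1-2\alpha_{ij}$ elements. In particular, $\alpha_{ij}\in\{0,-1,-2,\dots\}$.
\item[\rm(2)] An even chain of type $i$ has $2(\pi-\delta_{ij})/\beta_{ij}$ elements.
\item[\rm(3)] If there is a cycle, or if there are even chains of both types, then the pair is regular.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\beta=\beta_{ij}$, $\delta=\delta_{ij}$, $\delta'=\delta_{ji}$ and $P=P_{ij}$. Odd chains exist because $H_{\{i,j\}}\ne\emptyset$. The tiles of a component share a face of codimension two. The proof of Lemma~\ref{lem:contract} shows how they are completed to a closed ring around this face:
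\begin{itemize}
\item an odd chain is completed by three tiles, with $I=\{i\}$, $\{i,j\}$ and $\{j\}$;
\item an even chain of type $i$ is completed by two tiles with $I=\{i\}$;
\item a cycle is already closed.
\end{itemize}
By \eqref{eq:polar}, the dihedral angles for $I=\emptyset,\{i\},\{j\},\{i,j\}$ are $\beta,\delta,\delta',\delta+\delta'-\beta$. By Lemma~\ref{lem:tile}, the angles of a ring add up to $2\pi$. For a component with $T$ elements, the three cases give
\[
(T-1)\beta+2\delta+2\delta'=2\pi,\qquad T\beta+2\delta=2\pi,\qquad T\beta=2\pi .
\]
This proves (1) and (2). If both types of even chains occur, then $\pi-\delta$, $\pi-\delta'$ and $\pi-\delta-\delta'$ are multiples of $\beta$, so the pair is regular.

Now suppose that $W_{ij}g$ is a cycle. Then $\pi$ is a multiple of $\beta$. We claim that $gv_i-v_i\notin P$. Otherwise, choose $w\in W_{ij}$ such that $x=wgv_i$ has nonnegative inner products with $n_i$ and $n_j$. By (g2), $a=v_i-x$ is a nonzero nonnegative combination of $n_i$ and $n_j$. So $\ip ax\ge0$, which contradicts $\ip ax=-|a|^2/2$. In the same way, $gv_j-v_j\notin P$.

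Assume that the pair is not regular. By (1), neither $\delta$ nor $\delta'$ is a multiple of $\beta$, so $v_i$ and $v_j$ have trivial stabilizers in $W_{ij}$. The vectors $gv_i-wv_i$, $w\in W_{ij}$, are then distinct and have the same nonzero projection on $P^\perp$. Hence no two of them are proportional. The same is true for $j$.

By (g3) and unique factorization, there is a bijection $w\mapsto w'$ of $W_{ij}$ with
\[
gv_i-wv_i=\kappa(gv_j-w'v_j).
\]
Projecting on $P^\perp$ shows that $\kappa$ does not depend on $w$. Averaging over $w$, we find that $g(v_i-\kappa v_j)$ is the projection of $v_i-\kappa v_j$ on $P^\perp$. Since $g$ preserves norms, $v_i-\kappa v_j$ is orthogonal to $P$. This contradicts $r_{ij}r_{ji}<1$.
\end{proof}

We next examine the pairs that are not regular. For $i\ne k$, put
\[
q_{ik}=\ip{s_iv_i}{n_k}=r_{ki}-2\Sigma_{ik}=\Delta_{ik}-r_{ik}.
\]
By Lemma~\ref{lem:angles}(1) and \eqref{eq:sign}, we have $q_{ik}\ge0$, $\Sigma_{ik}\le0$, and
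\begin{equation}\label{eq:q}
q_{ik}=0\iff\Delta_{ik}=r_{ik}=0,\qquad q_{ik}=q_{ki}=0\iff\Sigma_{ik}=0 .
\end{equation}
The condition $q_{ik}=0$ says that $s_k$ fixes $s_iv_i$. Hence, if $g,s_kg\in G$ and $g$ is $i$-terminal, then
\begin{equation}\label{eq:term}
s_kg\text{ is $i$-terminal}\iff q_{ik}=0 .
\end{equation}
Let $B_0$ be the set of nodes $i$ such that every element of $G$ is $i$-terminal, and let $L_0=\N\setminus B_0$.

\begin{lemma}\label{lem:irregular}
Let $\{i,j\}\subset L_0$ be a pair that is not regular, and let $K=L_0\setminus\{i,j\}$. After interchanging $i$ and $j$ if necessary, $q_{ik}=\Sigma_{jk}=0$ for all $k\in K$. Moreover, either $\Sigma_{ik}=0$ for all $k\in K$, or $\delta_{ij}=\pi-2\beta_{ij}$.
\end{lemma}

\begin{proof}
We keep the notation $\beta,\delta,\delta'$. By Lemma~\ref{lem:angles}(3), we may assume that every $\{i,j\}$-component is a chain $g_1,\dots,g_T$ with $g_1$ being $i$-terminal. Hence, for every $g\in G$,
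\begin{equation}\label{eq:plane}
gv_i=s_iv_i-\xi(g)n_i-\zeta(g)n_j
\end{equation}
for some real $\xi(g),\zeta(g)$. By (g2), $\zeta(g)\ge0$. If $\zeta(g)=0$, then $gv_i\in\{v_i,s_iv_i\}$, so $g$ is $i$-terminal.

Let $t'$ be the largest odd integer not exceeding $t$. By \eqref{eq:polar}, $\xi(g_t)=\ip{s_iv_i-g_tv_i}{e_i}$ is a positive multiple of
\begin{equation}\label{eq:cos}
\cos(\delta+\beta)-\cos(\delta+t'\beta).
\end{equation}
The chain lengths in Lemma~\ref{lem:angles}, together with $\delta'\ge\beta$, give
\begin{equation}\label{eq:range}
\delta+\beta\le\delta+t'\beta\le2\pi-\delta-\beta .
\end{equation}
Thus $\xi(g)\ge0$ for all $g\in G$.

Fix $k\in K$. If $g$ is not $k$-terminal, then \eqref{eq:plane} holds for both $g$ and $s_kg$. Since $n_k\notin P_{ij}$,
\begin{equation}\label{eq:nont}
0=\ip{gv_i}{n_k}=q_{ik}-\xi(g)\Sigma_{ik}-\zeta(g)\Sigma_{jk}.
\end{equation}
This is a sum of three nonnegative terms, so each vanishes. Such a $g$ exists because $k\in L_0$. Hence $q_{ik}=0$, and so $q_{ki}=-2\Sigma_{ik}$ and $\ip{s_iv_i}{s_kv_k}=\ip{v_i}{v_k}-2\Delta_{ik}=\ip{v_i}{v_k}$.

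If $g$ is $k$-terminal, the identity $\ip{gv_i}{gv_k}=\ip{v_i}{v_k}$ now reads
\begin{equation}\label{eq:t}
0=-2\xi(g)\Sigma_{ik}+\zeta(g)q_{kj},
\end{equation}
and again each term vanishes.

We show that $\Sigma_{jk}=0$. Suppose not. By \eqref{eq:nont}, every element of $G$ is $i$-terminal or $k$-terminal. Since $i\in L_0$, there are elements $g,s_ig\in G$. They are not $i$-terminal, so both are $k$-terminal. This gives $q_{ki}=0$ by \eqref{eq:term}, and $q_{kj}=0$ by \eqref{eq:t}. By \eqref{eq:term}, the property of being $k$-terminal is then constant on each $\{i,j\}$-component.

Take $h,s_kh\in G$. The $\{i,j\}$-components of these two elements contain no $k$-terminal element. They therefore consist of $i$-terminal elements, and have at most two elements each. If one of them had two, Lemma~\ref{lem:angles}(2) would give $\delta=\pi-\beta$, and hence $\alpha_{ij}=0$. Every component would then have at most two elements, contrary to $i\in L_0$.

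So both components are single elements, and $h$ and $s_kh$ are $j$-terminal. By \eqref{eq:term}, $q_{jk}=0$. Together with $q_{kj}=0$ and \eqref{eq:q}, this gives $\Sigma_{jk}=0$, a contradiction.

Finally, suppose that $\Sigma_{ik}\ne0$ for some $k\in K$. By \eqref{eq:nont} and \eqref{eq:t}, $\xi$ vanishes on $G$. Some component has at least three elements, since $i\in L_0$. Taking $t'=3$ in \eqref{eq:cos} and \eqref{eq:range}, we get $\delta+3\beta=2\pi-\delta-\beta$, that is, $\delta=\pi-2\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, {\rm(a)} implies {\rm(c)}]
Let $i\in B_0$. For every $k\ne i$, the odd $\{i,k\}$-chains have one element, so $\Delta_{ik}=0$. For $k\in L_0$, \eqref{eq:term} and \eqref{eq:q} give $r_{ik}=0$.

Let $B$ be the union of $B_0$ and all non-regular pairs $\{i,j\}\subset L_0$ with $\Delta_{ij}=0$, and let $L=\N\setminus B$. By Lemma~\ref{lem:irregular}, \eqref{eq:sign} and \eqref{eq:q}, the added nodes also satisfy (c1). Condition (c2) is Lemma~\ref{lem:angles}(1).

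A non-regular pair in $L$ has $\alpha_{ij}\le-1$. If it is not isolated in $L$, Lemma~\ref{lem:irregular} gives $\delta_{ij}=\pi-2\beta_{ij}$, so that $\alpha_{ij}=\delta_{ji}/\beta_{ij}-2\ge-1$. Hence $\alpha_{ij}=-1$ and $r_{ij}=0$. By the same lemma, the pair is a leaf of $L$. This proves (c3).
\end{proof}

\section{Stationary distributions in closed form}
\label{sec:closed}

We now construct the distributions. The main case is that in which all pairs are regular. Then $\beta_{ij}=\pi/m_{ij}$, and by (i) the group $W$ generated by the $s_i$ is a finite reflection group. It has the defining relations $s_i^2=(s_is_j)^{m_{ij}}=1$, and $C_\emptyset$ is a fundamental domain. Its Coxeter diagram is a forest, each component of which has at most one edge with $m_{ij}\ge4$ (see \cite{Hu}).

Make the orbit $Wv_i$ into a graph by joining $y$ to $s_ky$ whenever they differ. Delete the edge between $v_i$ and $s_iv_i$, and let $\U_i$ be the connected component of $v_i$.

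\begin{theorem}\label{thm:cox}
Assume {\rm(i)} and {\rm(ii)}, and suppose that every pair is regular with $\alpha_{ij}\le0$. For all $b>0$ outside finitely many hyperplanes, the stationary density is proportional to
\[
\sum_{w\in W}\det(w)F(w\mu)\,e^{\ip{w\mu-\mu}{x}},\qquad
F(u)=\prod_{i\in\N}\prod_{y\in\U_i}\bigl(\ip{v_i}{\mu}-\ip yu\bigr).
\]
\end{theorem}

\begin{proof}
Write $h_{ij}=\delta_{ij}/\beta_{ij}$, so that $h_{ij}+h_{ji}\le m_{ij}$. The vector $v_i$ lies on a mirror of $W_{ij}$. By \eqref{eq:polar}, the graph of the orbit $W_{ij}v_i$ is a path with $m_{ij}$ vertices, of which $h_{ij}$ lie on the side of $v_i$ of the deleted edge.

We first show that $s_iv_i\notin\U_i$. Let each $s_k$ act on $Wv_i\times\mathbb Z$ by $(y,n)\mapsto(s_ky,n)$, except that $s_i$ exchanges $(v_i,n)$ with $(s_iv_i,n+1)$. A closed walk on a path crosses each edge equally often in both directions. So these involutions satisfy the defining relations, and they give an action of $W$. The stabilizer of $v_i$ is finite and acts on $\{v_i\}\times\mathbb Z$ by translations, so it acts trivially. Hence no closed walk in $Wv_i$ crosses the deleted edge exactly once, which proves the claim.

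It follows that $\U_i$ is invariant under $s_k$ for $k\ne i$, and that $\U_i\setminus\{v_i\}$ is invariant under $s_i$. Also, $\U_i\cap W_{ij}v_i$ has $h_{ij}$ elements.

Take $\mu$ off the mirrors of $W$ and off the hyperplanes $\ip{v_i-y}{\mu}=0$, $y\in Wv_i\setminus\{v_i\}$. Put $c(w\mu)=\det(w)F(w\mu)$. Then
\begin{equation}\label{eq:supp}
c(w\mu)\ne0\iff wv_i\notin\U_i\text{ for all }i .
\end{equation}
We verify the hypotheses of Lemma~\ref{lem:alg} in three steps.

\emph{The equations.} Condition \eqref{eq:E0} is clear. Condition \eqref{eq:E1} holds because $F/\ell_i$ is an $s_i$-invariant polynomial. Next, $F$ is a $W_{ij}$-invariant polynomial times $h_{ij}+h_{ji}$ affine factors. If $\Delta_{ij}\ne0$, this number is less than $m_{ij}$. A polynomial that is alternating under $W_{ij}$ vanishes on $m_{ij}$ mirrors, so it is zero if its degree is less than $m_{ij}$. Hence $c$ sums to zero on each $W_{ij}$-orbit, which gives \eqref{eq:E2}.

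\emph{The exponents are positive.} Starting from $y\in Wv_i$, repeatedly apply some $s_k$ with $\ip y{n_k}<0$. Each step adds a positive multiple of some $n_k$, and the procedure ends at the unique point of $Wv_i\cap C_\emptyset$. Started at $v_i$, it never uses the deleted edge, so this point is in $\U_i$. Started at $y\notin\U_i$, it must therefore pass from $s_iv_i$ to $v_i$. Thus $v_i-y$ is $2n_i$ plus a nonnegative combination of the $n_k$. By \eqref{eq:supp}, every term of the sum has $\lambda_i\ge2b_i>0$ for all $i$.

\emph{The sum is not zero.} If $r_{ji}\ne0$ and $j\ne i$, then $h_{ij}\ge2$, so $\{i,j\}$ is an edge of the diagram. If also $r_{ij}\ne0$, then $m_{ij}\ge4$. Hence $\N$ can be divided into ordered blocks of size one or two so that $r_{ji}=0$, that is, $s_jv_i=v_i$, whenever $j$ is in an earlier block than $i$.

For a block $\{i\}$, take the element $s_i$. For a block $\{i,j\}$, take $w\in W_{ij}$ with $wv_i\notin\U_i$ and $wv_j\notin\U_j$. Such a $w$ exists: the two excluded sets have $2h_{ij}$ and $2h_{ji}$ elements and both contain the identity, while $W_{ij}$ has $2m_{ij}$ elements.

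Apply the chosen elements in the order of the blocks. The vector $v_i$ is fixed by the earlier blocks, leaves $\U_i$ at its own block, and stays outside $\U_i$ afterwards. So the product satisfies \eqref{eq:supp}.

The theorem now follows from Lemmas~\ref{lem:alg} and \ref{lem:uniq}.
\end{proof}

Next, let $\{i,j\}$ be a leaf of $\N$, labeled as in the definition, and suppose that (c2) holds with $L=\N$. Put $K=\N\setminus\{i,j\}$ and $\Delta=\Delta_{ij}$. From $\delta_{ij}=\pi-2\beta_{ij}$ we get
\[
\Sigma_{ij}=-\frac1{2\Delta},\qquad r_{ji}=\Delta-\frac1\Delta .
\]
We define a \emph{reduced model} on $K\cup\{i\}$. Delete the node $j$ from $\Sigma$, $R$ and $b$. Then replace $r_{ki}$ by $0$ for $k\in K$, and replace $b_i$ by $b_j/\Delta$.

\begin{lemma}\label{lem:leaf}
Fix $b_j$ and $b_K$, and suppose that the stationary density of the reduced model is a sum of exponentials. Then so is that of the original model, for all but finitely many $b_i>0$.
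\end{lemma}

\begin{proof}
We mark the functions of the reduced model by a prime and display only their $i$th argument. Put
\[
t=\Delta\theta_j,\qquad s=\theta_i-2b_i,\qquad \kappa=2b_j+2\Delta b_i,\qquad \sigma=\sum_{k\in K}\Sigma_{ik}\theta_k .
\]
We have $\gamma_j=\theta_j$ and $\gamma_i=\theta_i+r_{ji}\theta_j+2\sigma$. For $k\in K$, the function $\gamma_k=\gamma_k'$ depends only on $\theta_K$. By \eqref{eq:gamma}, there is a function $\gamma^K$ of $\theta_K$ such that
\begin{align*}
\gamma&=\gamma_i(b_i-\theta_i/2)+\theta_j(b_j-\theta_j/2)+\Delta\theta_i\theta_j/2+\gamma^K,\\
\gamma'(t)&=t(b_j/\Delta-t/2)-t\sigma+\gamma^K .
\end{align*}
Direct expansion gives
\begin{equation}\label{eq:two}
\gamma=\gamma'(t)+\frac{(t-s)\gamma_i}2=\gamma'(s)+\frac{(t-s)(\kappa-\theta_j)}{2\Delta}.
\end{equation}

Define
\[
\mathcal Df=\frac{sf(t)-tf(s)}{s(t-s)},\qquad \varphi=\frac{\mathcal D\varphi'}{\kappa-\theta_j}.
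\]
The stationary equation of the reduced model is $\gamma'(t)\varphi'(t)=t\varphi_i'+\sum_{k\in K}\gamma_k\varphi_k'(t)$, and $\mathcal D$ annihilates the term $t\varphi'_i$. We use the first form of $\gamma$ in \eqref{eq:two} with $\varphi'(t)$ and the second with $\varphi'(s)$. This gives
\[
\gamma\varphi=\gamma_i\frac{\varphi'(t)}{2(\kappa-\theta_j)}+\gamma_j\frac{\varphi'(s)}{-2s}+\sum_{k\in K}\gamma_k\frac{\mathcal D\varphi_k'}{\kappa-\theta_j},
\]
which is \eqref{eq:bar}. For $f(t)=1/(\tau-t)$ with $\tau>0$,
\[
\mathcal Df=\frac1\tau\Bigl(\frac1{2b_i-\theta_i}+\frac{t}{(\tau-t)(\tau+2b_i-\theta_i)}\Bigr).
\]
Partial fractions show that all functions have the required form, provided that $\Delta\kappa$ differs from the finitely many exponents $\tau$ of the reduced model. Finally, $\varphi(0)=\varphi'(0)/(2b_i\kappa)\ne0$. So we have an exponential solution, and Lemma~\ref{lem:uniq} applies.
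\end{proof}

\begin{remark}
This solution has a simple meaning. Let $Z'$ be a stationary vector of the reduced model. Let $E_1$ and $E_2$ be exponential variables with rates $2b_i$ and $\kappa$, the three being independent. Then $2b_i\kappa\varphi$ is the moment generating function of
\[
Z_i=E_1,\qquad Z_j=\Delta\,(Z_i'-E_1)^++E_2,\qquad Z_K=Z_K' .
\]
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}, {\rm(c)} implies {\rm(b)}]
We use induction on $d$, with $\varphi=1$ for $d=0$. By Lemma~\ref{lem:uniq}, it suffices to find an exponential solution for almost every $b>0$.

Suppose that $B\ne\emptyset$. By (c1) and \eqref{eq:gamma},
\[
\gamma=\sum_{i\in B}\gamma_i(b_i-\theta_i/2)+\gamma^L,\qquad \gamma_k=\gamma_k^L\quad(k\in L),
\]
where the superscript refers to the model $(\Sigma_L,R_L,b_L)$. Hence $\varphi^L/\prod_{i\in B}(2b_i-\theta_i)$ gives an exponential solution whenever $\varphi^L$ does. This is the decomposition of \cite{DMW}. We may now assume that $L=\N$.

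If there is an isolated pair, it is independent of the other nodes by \eqref{eq:sign}. By \cite[Theorem~1]{DM}, a planar SRBM with $\alpha\in\{0,-1,\dots\}$ has a sum of exponentials as its stationary density for all but finitely many stable drift directions. The induction hypothesis applies to the other nodes.

If there is no isolated pair but there is a leaf $\{i,j\}$, we check that the reduced model satisfies (c2) and (c3). For $k\in K$, the pair $\{i,k\}$ has $\Delta_{ik}=0$, so it is not a leaf and must be regular. In the reduced model it has $\delta_{ik}=\delta_{ki}=\beta_{ik}=\pi/m_{ik}$. It is thus regular, with $\alpha_{ik}=2-m_{ik}\le0$.

Regular pairs in $K$ are unchanged. If $k$ belongs to a leaf contained in $K$, then the definitions of the two leaves and \eqref{eq:sign} give $\Sigma_{ik}=0$. So that pair remains a leaf. The induction hypothesis and Lemma~\ref{lem:leaf} now give (b).

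In the remaining case all pairs are regular, and Theorem~\ref{thm:cox} applies.
\end{proof}

\section{Application to a queueing network}
\label{sec:appl}

Consider the Brownian model of $d\ge3$ single server queues in tandem. Let $c_0\ge0$ be the variance parameter of the arrivals, and let $c_k\ge0$ be that of the services at node $k$. Before normalization, $X_k=\sqrt{c_{k-1}}\,V_{k-1}-\sqrt{c_k}\,V_k$ for independent standard Brownian motions $V_k$. The matrix $R$ has ones on the diagonal, $-1$ just below it, and zeros elsewhere. Condition (i) means that at most one of the $c_k$ is zero.

With $w_k=c_{k-1}+c_k$, the normalized parameters of adjacent nodes are $r_{k,k+1}=0$ and
\[
\cos\beta_{k,k+1}=\frac{c_k}{\sqrt{w_kw_{k+1}}},\qquad r_{k+1,k}=-\sqrt{\frac{w_k}{w_{k+1}}},\qquad
\Delta_{k,k+1}=\frac{c_k-c_{k-1}}{\sqrt{w_kw_{k+1}}} .
\]

\begin{corollary}
Suppose that $d\ge3$ and at most one $c_k$ is zero. The stationary density of the tandem model is a sum of exponentials for almost every $b>0$ if and only if one of the following holds.
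\begin{itemize}
\item[\rm(t1)] $c_0=\dots=c_{d-2}$ and $\alpha_{d-1,d}\in\{0,-1,-2,\dots\}$.
\item[\rm(t2)] $c_0=0$ and $c_1=\dots=c_d$.
\end{itemize}
\end{corollary}

\begin{proof}
Under (t1), condition (c) holds with $L=\{d-1,d\}$. Under (t2), all pairs are regular with $\alpha_{ij}\in\{0,-1\}$.

Conversely, assume (c). By (c1), $B=\{1,\dots,n\}$ for some $n\ge0$, and $c_{k-1}=c_k$ for $1\le k\le\min(n,d-1)$. If $n\ge d-2$, then (t1) holds.

Let $n\le d-3$. Adjacent nodes of $L$ have $\Sigma_{k,k+1}\ne0$ by \eqref{eq:sign}. So no pair of adjacent nodes is isolated. A leaf would have to be $(i,j)=(d-1,d)$, which is excluded by $r_{d-1,d-2}\ne0$. Hence these pairs are regular, and the Coxeter diagram of $L$ is a path. By (i), its labels are at most $5$, and one of any two consecutive labels is $3$.

Write $\beta=\beta_{k,k+1}=\pi/m$ and $\delta_{k,k+1}=h\beta$, where $2\le h\le m-1$. With $\rho=\sin((h-1)\beta)/\sin(h\beta)$,
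\[
\frac{c_{k-1}}{c_k}=\frac{\rho}{\cos\beta}-1,\qquad \frac{c_{k+1}}{c_k}=\frac1{\rho\cos\beta}-1 .
\]
The nonnegative solutions $c_{k-1}:c_k:c_{k+1}$ are
\[
1:1:1\ \ (m=3),\qquad 0:1:1\ \text{ and }\ 1:1:0\ \ (m=4),\qquad \tau:1:\tau\ \ (m=5),
\]
where $\tau=\sqrt5-2$. Consecutive triples share two entries, so $m=5$ is impossible. Thus $c_{n+1}=\dots=c_{d-1}>0$, and each of $c_n$ and $c_d$ is either zero or equal to this value.

If $c_n>0$, then $c_0=\dots=c_{d-1}$, and (t1) holds. If $c_n=0$, then $n=0$ and $c_d>0$, because only one parameter can vanish. This is (t2).
\end{proof}

Case (t1) consists of a planar model of \cite{DM} with product form nodes upstream, and case (t2) is the model of \cite{FW}. For generic drifts, Brownian tandem queues with nonsingular covariance therefore have no sum-of-exponential stationary densities beyond these.

\appendix

\section{Proof of Lemma~\ref{lem:uniq}}
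\label{app:uniq}

Suppose that the stationary density $p$ is a sum of exponentials. Each of its terms is a linear combination of the translates $p(\cdot+y)$, $y\ge0$. So each term is integrable, and all $\lambda_k$ are positive. The limit taken in the proof of Lemma~\ref{lem:alg} gives \eqref{eq:phii}, because the boundary measures are carried by the open faces. Thus we have an exponential solution.

For the converse, we cannot assume that $p\ge0$. The assertion is a special case of the signed uniqueness problem of Dai and Dieker \cite{DD}, which Lu and Zhu \cite{LZ} treat for M-matrices by one-sided smoothing of the resolvent. We give a proof of the case needed here, based on that idea.

We use the original coordinates. Let $\mathcal A$ be the generator of $X(t)-Rb\,t$, and let $D_i$ be the derivative along the $i$th column $R_i$ of $R$. Let $\nu_i$ be the signed measure on the $i$th open face with transform $\varphi_i$. Taking $\theta$ imaginary in \eqref{eq:bar}, we obtain
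\begin{equation}\label{eq:weak}
\int\mathcal Af\,p\,dx+\sum_i\int D_if\,d\nu_i=0
\end{equation}
for Schwartz functions $f$. By a cutoff, it holds for all $f$ that are smooth near $\R_+^d$ and bounded there together with their first two derivatives.

Let $f$ be smooth with compact support in the interior, and put
\[
U(x)=\E_x\int_0^\infty e^{-t}f(Z(t))\,dt .
\]
This function is bounded and Lipschitz. In the interior it is smooth and satisfies $U-\mathcal AU=f$.

For $x$ in the interior, run $Z$ from $x$ and $Z^h$ from $x+hR_i$ with the same $X$. Then $|Z^h-Z|\le Ch$. Until one of the two processes meets a face other than face $i$,
\[
Z^h=Z+(h-Y_i)^+R_i .
\]
Let $\Omega_t$ be the event that $Z$ hits face $i$ before time $t$ and strictly before any other face. Almost surely on $\Omega_t$, $Y_i$ increases immediately after the hit, so $Z^h(t)=Z(t)$ for all small $h$. Therefore
\[
|D_iU(x)|\le C'\int_0^\infty e^{-t}\,\mathbb P_x(\Omega_t^c)\,dt .
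\]
This tends to zero as $x$ tends to a point of the $i$th open face.

Let $\chi$ be a smooth probability density with compact support in the interior. Put $U_\epsilon(x)=\int U(x+\epsilon y)\chi(y)\,dy$, and define $f_\epsilon$ in the same way. Then \eqref{eq:weak} applies to $U_\epsilon$, and $\mathcal AU_\epsilon=U_\epsilon-f_\epsilon$. Moreover, $D_iU_\epsilon\to0$ boundedly on the $i$th open face. Letting $\epsilon\to0$ gives
\[
\int Up\,dx=\int fp\,dx .
\]

The resolvent does not charge the boundary, so the finite signed measure $p\,dx$ is invariant for it. Its positive and negative parts are then invariant as well. A finite measure that is invariant for the resolvent is stationary, so both parts are multiples of $\pi_b$. Since $p\ne0$, it is a nonzero multiple of the stationary density. \qed

\section{Proof of Lemma~\ref{lem:analytic}}
\label{app:analytic}

Fix $b_0>0$. By Budhiraja and Lee \cite{BL}, the SRBM with $b=b_0$ is $V$-uniformly ergodic for $V=\exp(\epsilon\Psi)$. Here $\epsilon>0$ and $\Psi$ is the Dupuis--Williams Lyapunov function, which is Lipschitz and bounded below by a positive multiple of $|x|$.

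Let $\mathcal B$ be the space of measurable functions with finite norm $\sup|f|/V$. On $\mathcal B$, the time one transition operator has the simple eigenvalue $1$, and the rest of its spectrum lies in a disc of radius less than one.

For $z\in\mathbb C^d$, define, with $b=b_0$,
\[
Q_zf(x)=\E_x\Bigl[\exp\Bigl(z^{\mathsf T}X(1)-\tfrac12z^{\mathsf T}\Sigma z\Bigr)f(Z(1))\Bigr].
\]
We have $|Z(1)-x|\le C(1+\sup_{t\le1}|X(t)|)$, and $\log V$ is Lipschitz. Hence $Q_z$ is an entire family of bounded operators on $\mathcal B$. For real $z$, Girsanov's theorem shows that it is the time one transition operator for $b=b_0-R^{-1}\Sigma z$.

By analytic perturbation theory \cite{K}, for small $z$ the operator $Q_z$ has a simple eigenvalue near $1$, whose eigenprojection $\Pi_z$ is analytic in $z$. The rest of its spectrum stays in a disc of radius less than one. For real $z$ we have $Q_z1=1$. So $Q_z^nf$ converges to the constant $\Pi_zf$, and this constant equals $\pi_b(f)$ when $f$ is bounded.

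A function of polynomial growth is the limit in $\mathcal B$ of its truncations, so the equality extends to such functions. Hence $\pi_b(f)$ is analytic near $b_0$. \qed

\end{document}
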